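# Why Escaping Sharp Minima Needs Small Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic gradient is usually viewed as a cheap and inferior substitute for the exact gradient. We prove that for finding flat minima the comparison goes the other way. Flatness is measured by the trace of the Hessian of an interpolating training loss in $d$ dimensions, and an algorithm sees losses and gradients averaged over fixed batches of $B$ examples. We show that, at constant accuracy, moving along a known set of minima to a flat one takes $\tilde\Theta(\min\{B,d\}^{1/3})$ queries. Hence a constant number of single-example gradients is enough, while every algorithm that uses exact gradients on $n\le d$ examples needs about $n^{1/3}$ of them. The lower bound allows randomization, arbitrary query points and unlimited precision. It rests on an exact identity for adaptive queries to an inverse Wishart matrix. The matching algorithm passes random perturbations through polynomial filters of the Hessian. For batch size one, we also give a guarantee free of $n$ and $d$ that needs neither knowledge of the minima nor a Polyak–Łojasiewicz condition.

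## 1 Introduction

An overparameterized model can fit its training data in many ways, and a popular rule for choosing among them is to prefer a small trace of the Hessian. Ahn, Jadbabaie and Sra (2024) turned this rule into a question of complexity. They analyzed one algorithm that evaluates the exact gradient at randomly perturbed points, and another that also uses gradients of single examples, in the style of sharpness-aware minimization (SAM). Their bound for the second algorithm is much better. They asked what role the stochastic gradients play in this improvement, and they called for lower bounds.

A comparison of two upper bounds leaves open that a better use of exact gradients would close the gap. One might expect this, since flatness is a property of the training loss alone. This work

- *(i)* proves that no use of exact gradients closes the gap, and
- *(ii)* determines, up to logarithms, how the number of queries grows with the batch size.

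### 1.1 Why Batch Size?

Batch size has been tied to flatness since Keskar et al. (2017) observed that large-batch training ends at sharper minima. Later evidence includes the following.

- *Experiments with SAM.* The method works better when each perturbation is computed from fewer examples (Foret et al., 2021; Andriushchenko and Flammarion, 2022). Ahn et al. (2024) see this effect when escaping a bad global minimum, and they suggest that a smaller batch may act like a larger perturbation radius.
- *Analyses of particular algorithms.* SAM reduces the trace of the Hessian at batch size one, but only the top eigenvalue at full batch (Wen et al., 2023). Label noise, which also reduces the trace, is applied example by example (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022).
- *Attempts to remove the noise.* Geiping et al. (2022) match the accuracy of SGD with full-batch training. Their regularizer is still computed from the gradients of small groups of examples.

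These findings concern specific methods. We show that averaging over a batch discards information that every method needs.

### 1.2 Overview of the Main Results

We count queries, so an exact gradient on all $n$ examples costs the same as a gradient on one. To isolate the cost of flatness, we tell the algorithm the set of minima. Write $m=\min\{B,d\}$.

- In Section 3, we show that every algorithm needs $m^{1/3}/\log^4m$ queries to find a $\frac12$-flat minimum (Theorem 1). The hard loss is a quartic polynomial whose minima form a coordinate subspace, and the sharpness is convex on that subspace. Methods that only perturb minima isotropically need $\Omega(m)$ queries.
- In Section 4, we present the filtered perturbation algorithm, which finds an $\epsilon$-flat minimum with $O(m^{1/3}\epsilon^{-5})$ queries (Theorem 2). For $B=1$ we also drop every assumption on the set of minima, at the price of slightly changing the labels (Theorem 3).

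| Access to the loss | Queries at constant accuracy | Reference |
|---|---|---|
| Single examples | $O(1)$ | Theorem 2 |
| Fixed batches of size $B$ | $\tilde\Theta(\min\{B,d\}^{1/3})$ | Theorems 1, 2 |
| Exact gradients | $\tilde\Theta(\min\{n,d\}^{1/3})$ | Theorems 1, 2 |
| Exact gradients at isotropically perturbed minima | $\Omega(\min\{n,d\})$ | Theorem 1 |

*Table 1. The cost of reaching a flat minimum when the set of minima is known.*

## 2 Formulating the Problem

### 2.1 Measure of Flatness

**Setting 1 (Training loss).** Let $r_1,\dots,r_n\in C^4(\mathbb R^d)$ be the residuals (prediction minus label) of a model. Define
$$f_i=\tfrac12r_i^2,\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad S=\frac1n\sum_{i=1}^n\|\nabla r_i\|^2 .$$
Let $\mathcal X^\star=\{f=0\}$, and let $x_0\in\mathcal X^\star$ be the starting point.

At a minimum, $\nabla^2f=\frac1n\sum_i\nabla r_i\nabla r_i^\top$. Thus $S=\operatorname{tr}\nabla^2f$ on $\mathcal X^\star$, and we call $S$ the sharpness.

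**Assumption 1 (Regularity near minima).** Let $\mathcal X_0=\{x\in\mathcal X^\star:S(x)\le S(x_0)\}$. For a constant $\beta\ge1$:

- (a) Within distance $1$ of $\mathcal X_0$, the derivatives of each $r_i$ of orders one to four have spectral norm at most $\beta$.
- (b) If $x\in\mathcal X_0$ and $h\in\ker\nabla^2f(x)$, then $\operatorname{dist}(x+h,\mathcal X^\star)\le\beta\|h\|^2$.

Part (b) bounds the curvature of $\mathcal X^\star$ and makes $\ker\nabla^2f(x)$ its tangent space. Let $P_x$ be the orthogonal projection onto this kernel.

**Definition 1 ($\epsilon$-flat minimum).** A point $x\in\mathcal X^\star$ is an $\epsilon$-flat minimum if $\|P_x\nabla S(x)\|\le\epsilon$.

On $\mathcal X^\star$ we have $P_x\nabla S=P_x\nabla\operatorname{tr}\nabla^2f$. The definition therefore depends only on $f$, and not on how $f$ splits into examples.

**Remark 1 (Scale).** This is the notion of Ahn et al. (2024), except that they divide the trace by $d$. Under Assumption 1(a), that division makes every point of $\mathcal X_0$ an $O(1/d)$-flat minimum, so we omit it. For constant $\epsilon$ on our scale, their two iteration bounds read $O(d^6)$ and $O(d^3)$. Those bounds also pay for staying near $\mathcal X^\star$, which our model provides for free.

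### 2.2 Formal Definition of the Query Model

Let $B$ divide $n$. The examples are split in advance into batches $I$ of size $B$, with losses $f_I=\frac1B\sum_{i\in I}f_i$.

**Definition 2 (Batch-$B$ algorithm).** A batch-$B$ algorithm is given $\mathcal X^\star$, $x_0$, $\beta$ and $\epsilon$. In one query it chooses a batch $I$ and any $x\in\mathbb R^d$, and receives $f_I(x)$ and $\nabla f_I(x)$. It may be adaptive and randomized, and its computation and precision are unlimited. It is *isotropic* if each query point has the form $x_t+\rho_tg_t$, where it first chooses $x_t\in\mathcal X^\star$ and $\rho_t>0$ and then draws a fresh $g_t\sim\mathcal N(0,I_d)$.

The case $B=n$ is the usual exact first-order oracle.

**Remark 2 (Probes).** Finite differences of two and four gradients approximate the vectors $\nabla^2f_I(x)a$ and $\nabla^3f_I(x)[a,b]$ to any desired accuracy. We call these vectors *probes* and describe our algorithms in terms of them. The proofs account for the errors.

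## 3 Averaged Gradients Hide the Way to Flat Minima

### 3.1 Main Result

**Theorem 1.** *There are absolute constants $\beta,c,m_0>0$ with the following property. Suppose that $m=\min\{B,d\}\ge m_0$, and consider a batch-$B$ algorithm that either*

- *(a) makes at most $m^{1/3}/\log^4m$ queries, or*
- *(b) is isotropic and makes at most $cm$ queries.*

*Then there is a training loss satisfying Assumption 1 on which the algorithm returns a $\frac12$-flat minimum with probability at most $\frac1{10}$. This loss is a polynomial of degree four, $\mathcal X^\star$ is a fixed coordinate subspace, and $S$ is a convex quadratic on $\mathcal X^\star$.*

On these losses, returning to $\mathcal X^\star$ only means setting some coordinates to zero. By Theorem 2 below, a constant number of single-example gradients finds a $\frac12$-flat minimum. Since Theorem 1 allows arbitrary queries, no choice of perturbation radius makes up for a large batch in the worst case.

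**How can a noisy gradient be better?** The Hessian of one example has rank one, so one probe finds its only curved direction. A second probe along that direction shows how its curvature changes. An average of many examples can spread most of its trace over a large number of tiny eigenvalues. Changes in those eigenvalues can then be masked by the motion of eigenvectors with larger eigenvalues.

### 3.2 Proof Sketch of Theorem 1

The full proof is in Appendix B. Let $N=\lfloor m/4\rfloor$ and write the parameter as $(y,p,q)\in(\mathbb R^N)^3$. The loss ignores any remaining coordinates. Draw independently

- a hidden vector $v\sim\mathcal N(0,I_N/N)$,
- standard Gaussian $N\times N$ matrices $M_1,\dots,M_N$, and
- a positive semidefinite $2N\times2N$ matrix $A$, specified later.

Put $M[y]=N^{-1/2}\sum_jy_jM_j$ and $\phi(y)=2+\|y\|^2-2\langle v,y\rangle$. For a small absolute constant $\kappa>0$, the hard loss is
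$$f(y,p,q)=\frac\kappa2z^\top Az+\frac{\|p\|^2+\phi(y)\|q\|^2}{2N},\qquad z=(p+M[y]q,\;q).\tag{1}$$
With high probability its minima are the points $(y,0,0)$, and the flat ones have $y\approx v$.

**The hidden vector is masked.** Let $w$ denote the first $N$ coordinates of $\kappa Az$. Then
$$\nabla_yf=\frac{\|q\|^2}{N}(y-v)+\frac1{\sqrt N}\big(w^\top M_jq\big)_{j\le N}.\tag{2}$$
The second term has norm about $\|w\|\|q\|$. It hides $v$ unless $\|w\|\lesssim\|q\|/N$. The next lemma makes this precise, even for algorithms that combine several answers to cancel the mask.

**Lemma 1.** *Suppose an algorithm makes $T\le N/2$ queries $(y_t,p_t,q_t)$ to (1), with corresponding vectors $w_t$, and outputs $\hat y$. Let $\mathcal E$ be the event that some matrix $K$ satisfies*
$$\|K\|_F\le N\quad\text{and}\quad q_t^\top Kw_t=\|q_t\|^2\ \text{ for all }t.$$
*Then $\Pr(\mathcal E\text{ and }\|\hat y-v\|\le\frac13)=o(1)$ as $N\to\infty$.*

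**The kernel of $A$ is hard to find.** To remove the mask, the algorithm needs vectors $z$ with $Az$ very small. We construct $A$ so that its kernel has nearly full dimension and yet cannot be approached quickly.

**Lemma 2.** *Let $N\ge T^3\log^2T$. There is a random positive semidefinite $A\in\mathbb R^{2N\times2N}$, with a rotation-invariant law and a fixed rank $O(T^3\log T)$, for which the following holds. Let any algorithm compute $T$ adaptive products $Az_t$, and let the columns of $Z$ be an orthonormal basis of $\operatorname{span}\{z_t\}$. With probability $1-o(1)$ as $T\to\infty$, we have $\operatorname{tr}A\le1$, the matrix $AZ$ has full column rank, and*
$$\operatorname{tr}\big[(Z^\top A^2Z)^{-1}\big]=O(NT^3\log^{11}T).$$

This gives a matrix $K$ with $\|K\|_F^2=\tilde O(NT^3)$, so $\mathcal E$ holds until $T$ is about $N^{1/3}$.

**An identity that adaptivity cannot change.** The main step toward Lemma 2 is the following.

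**Lemma 3.** *Let $X$ be a standard Gaussian $\nu\times k$ matrix with $\nu\ge k>T$, and let $\Sigma=(X^\top X)^{-1}$. Let any algorithm multiply $\Sigma$ by $T$ adaptively chosen, linearly independent vectors, and let $Q$ be an orthonormal basis of their span. Then*
$$\operatorname{tr}\big[(Q^\top\Sigma Q)^{-1}\big]\sim\chi^2_{T(\nu-k+T)}.$$

We hide such a block inside $A$. By rotation invariance, every query is a polynomial in $A$ applied to random vectors. Lemma 3 forces these polynomials to vary slowly near zero, on the scale $T^{-3}$. We then place many eigenvalues of $A$ at that scale. A polynomial that keeps the kernel of $A$ must keep some of those eigenvalues too.

## 4 Optimal Escape with Filtered Perturbation

### 4.1 Main Result

The lower bound comes from interactions between large and small eigenvalues. Our algorithm avoids them by perturbing within one band of the spectrum at a time.

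Let $b=\lceil C_0(m/\epsilon^2)^{1/3}\rceil$, $\tau=9\beta^2/b$ and $\tau_j=9^{-j}\tau$. Let $J\ge0$ be the least integer with $\tau_J\le c_0\epsilon^2/m$. Here $C_0$ is large and $c_0$ is small, depending only on $\beta$. Define polynomials $F_j$ of degree $(3^j-1)/2$ by
$$F_j(\tau\sin^2\theta)=\frac{\sin(3^j\theta)}{3^j\sin\theta}.$$
The two filters for band $j$ are
$$\alpha_j=F_j-F_{j+1},\qquad\gamma_j=3(F_j+F_{j+1})-2(F_j^2+F_jF_{j+1}+F_{j+1}^2).$$

> **Algorithm 1: Filtered Perturbation**
>
> *One sample at a minimum $x$.*
> 1. Pick a uniformly random batch $I$. Write $H=\nabla^2f_I(x)$ and $\mathcal T=\nabla^3f_I(x)$.> 2. Draw a standard Gaussian $d\times4b$ matrix $G$. Let $U$ be the range of $HG$, with orthonormal basis $(e_i)$. Let $H'$ be the compression of $H$ to $U^\perp$.
> 3. For $0\le j<J$, let $v_j$ be the average of $\mathcal T[\alpha_j(H')g,\gamma_j(H')g]$ over $2^{J-j}$ fresh standard Gaussian vectors $g\in U^\perp$.
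> 4. Output $P_x\big(\sum_i\mathcal T[e_i,e_i]+\sum_jv_j\big)$.
>
> *Main loop, starting at $x=x_0$.*
> 1. Let $\hat g$ be a median of means (Appendix C) of $O(\epsilon^{-2}\log(2/\epsilon))$ samples at $x$.
> 2. If $\|\hat g\|\le3\epsilon/4$, return $x$.
> 3. Otherwise, move to a point of $\mathcal X^\star$ nearest to $x-c_0\epsilon\,\hat g/\|\hat g\|$, and repeat.

**Theorem 2.** *Let Assumption 1 hold and let $\epsilon\in(0,1)$. With probability at least $\frac9{10}$, Algorithm 1 returns an $\epsilon$-flat minimum $x$ with $S(x)\le S(x_0)$ after $O(m^{1/3}\epsilon^{-5})$ queries. The hidden constant depends only on $\beta$.*

**Does batch size one need to know the minima?** It does not, if a small training loss is acceptable.

**Theorem 3.** *Suppose each $r_i$ and its first four derivatives are bounded by $\beta$ on $\mathbb R^d$. Let $\epsilon\in(0,1)$, and start at any point with $f(x_0)\le\epsilon^2$. With $O(\epsilon^{-8})$ single-example gradients and no other access to the loss, one can find $\hat x$ such that*
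$$\mathbb Ef(\hat x)=O(\epsilon^2)\quad\text{and}\quad\mathbb E\big\|\nabla S(\hat x)+\epsilon^{-2}\nabla f(\hat x)\big\|^2=O(\epsilon^2).$$
*The hidden constants depend only on $\beta$.*

To interpret this, replace the labels by the predictions at $\hat x$. This changes them by $O(\epsilon)$ in root mean square. Since $\nabla f(\hat x)$ lies in the span of the vectors $\nabla r_i(\hat x)$, the point $\hat x$ is, in expectation, an $O(\epsilon)$-flat minimum for the new labels.

### 4.2 Proof Sketch of Theorem 2

The full proof is in Appendix C. Its main ingredient is the following.

**Lemma 4.** *At $x\in\mathcal X_0$, one sample uses $O((m/\epsilon^2)^{1/3})$ probes. Except with probability $3e^{-b/8}$, it coincides with a random vector that has variance $O(1)$ and mean within $\epsilon/50$ of $P_x\nabla S(x)$.*

**Each band has bounded variance.** A perturbation confined to $k$ eigenvalues of size about $\lambda$ has variance $O(k\lambda)$. The trace of $H$ is bounded, so $k\lambda=O(1)$ for every band.

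**Balancing the two costs.** Removing the subspace $U$ takes $O(b)$ probes and lowers the top eigenvalue to $O(1/b)$. At constant accuracy, the filters must separate eigenvalues down to $1/m$, which takes degree $\sqrt{m/b}$. The two costs balance at $b=m^{1/3}$.

## 5 Related Work and Future Work

The closest work is Ahn et al. (2024), which is the source of the problem and of estimating the gradient of sharpness from perturbed gradients. Other algorithms for flat minima include those of Zhang et al. (2025) and Caporali et al. (2026). The single-example estimator behind Theorem 3 adapts a calculation of Wen et al. (2023). Its guarantee, stationarity of a regularized loss, is of the kind studied by Damian et al. (2021).

Separations between small and large batches are known for generalization (Amir et al., 2021) and for learning with gradients of limited precision (Abbe et al., 2021). Ours concerns a property of the training loss itself and holds with exact arithmetic. We know of no earlier separation for finding flat minima.

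Our techniques draw on numerical linear algebra. Braverman et al. (2020) used the stability of the Wishart law under adaptive queries, and Lemma 3 is a counterpart for the inverse Wishart law. The passage from adaptive algorithms to polynomials follows the idea of Chewi et al. (2023). Algorithm 1 combines the range finder of Halko et al. (2011), the deflation in Hutch++ (Meyer et al., 2021), and multilevel trace estimation (Hallman and Troester, 2022). A cube root also arises from deflation in the minimization of quadratics with bounded trace (Liu et al., 2023).

Several questions remain. We have not optimized the dependence on $\epsilon$. Our lower bound is a worst-case statement, and it would be useful to know how strong the masking effect is in neural networks. Finally, Theorem 1 covers exact gradients and fixed batches, but not batches that are resampled at random. Differences between random batches carry information about single examples, and the complexity in that model is open.

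# Appendix

## A Preliminaries

Hidden constants are absolute in the lower bound and depend only on $\beta$ in the upper bounds. The variance of a random vector $\xi$ is $\mathbb E\|\xi-\mathbb E\xi\|^2$. We write $P_V$ for the orthogonal projection onto $V$, and $C^+$ for the pseudoinverse of a matrix $C$.

We use the following standard Gaussian facts. See Vershynin (2018) for the first three.

- **(G1)** The singular values of a standard Gaussian $a\times b$ matrix with $a\ge b$ lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$.
- **(G2)** If $C$ is fixed and $G$ is standard Gaussian with $b$ columns, then $\|CG\|\le\|C\|_F+(\sqrt b+t)\|C\|$ with probability at least $1-e^{-t^2/2}$.
- **(G3)** A standard Gaussian $N\times N\times N$ tensor has spectral norm $O(\sqrt N)$ with probability $1-o(1)$, by a union bound over nets.
- **(G4)** Suppose a standard Gaussian vector is observed through adaptively chosen linear functionals. Given the observations, its projection onto the orthogonal complement of their span is standard Gaussian on that complement.
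- **(G5)** Among balls of a given radius, a centered Gaussian gives the most mass to the centered one (Anderson's inequality).

### A.1 Auxiliary Lemma

**Lemma 5.** *Let $\Lambda$ be a random symmetric matrix of size greater than $2T$, and let $O$ be an independent Haar orthogonal matrix. Let an algorithm multiply $O\Lambda O^\top$ by adaptive queries $z_1,\dots,z_T$, and put $\hat z_t=O^\top z_t$. One can realize the joint law of $(\Lambda,\hat z_1,\dots,\hat z_T)$ together with i.i.d. standard Gaussian vectors $g_1,\dots,g_T$, independent of $\Lambda$, so that for every $t$:*

- *(a) $\hat z_t\in\operatorname{span}\{g_1,\dots,g_t,\Lambda\hat z_1,\dots,\Lambda\hat z_{t-1}\}$;*
- *(b) $\hat z_t$ is determined by $\Lambda\hat z_1,\dots,\Lambda\hat z_{t-1}$ and randomness independent of $\Lambda$.*

All five lemmas are proved in Appendix E.

## B Proof of Theorem 1

We use the loss (1) with $x_0=0$. Call an instance *regular* if
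$$\operatorname{tr}A\le1,\qquad\|v\|\le1.1,\qquad\|M[y]\|\le C\|y\|\ \text{ for all }y,$$
where $C$ is the constant from (G3). The last two conditions hold with probability $1-o(1)$. On a regular instance $\phi\ge0.7$, so $\mathcal X^\star=\{p=q=0\}$.

**A regular instance is a training loss.** Every symmetric matrix has a constant diagonal in some orthonormal basis. Choose such a basis $(e_i)$ for $A$, so that $\|A^{1/2}e_i\|^2\le1/(2N)$. Then $f$ is the training loss of the $4N$ residuals
$$2\sqrt{\kappa N}\,\langle A^{1/2}e_i,z\rangle\quad(i\le2N),\qquad2p_j,\quad2\sqrt{\phi(y)}\,q_j\quad(j\le N).$$
To fill a batch, repeat the $i$-th residual $k_i$ times, where $k_i$ is $B/(4N)$ rounded up or down and $\sum_ik_i=B$. Scale each copy by $\sqrt{B/(4Nk_i)}\le\sqrt2$. Doing this in every batch gives $f_I=f$ for all $I$.

**Flat minima reveal $v$.** Let $L_y$ be the linear map $(p,q)\mapsto z$. On $\mathcal X^\star$, the sharpness is the convex quadratic
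$$S(y)=1+\phi(y)+\kappa\|A^{1/2}L_y\|_F^2 .$$
The last term has gradient of norm at most $2\kappa C(1+C\|y\|)$. Fix $\kappa$ small enough that
$$\|\nabla S(y)-2(y-v)\|\le0.01(1+\|y\|).$$
Every $\frac12$-flat minimum then satisfies $2\|y-v\|\le\frac12+0.01(2.1+\|y-v\|)$, and hence
$$\|y-v\|\le\tfrac13.\tag{3}$$

**Assumption 1 holds.** The inequality $S(y)\le S(0)$ implies $\|y\|\le3$. On a ball of constant radius, the first four derivatives of the residuals are bounded by an absolute constant. This gives part (a). At every minimum, the kernel of the Hessian is the subspace $\mathcal X^\star$ itself, which gives part (b).

**General algorithms.** Let $T=\lfloor m^{1/3}/\log^4m\rfloor$, and draw $A$ from Lemma 2. Given $v$ and the $M_j$, one product $Az_t$ determines the answer to the $t$-th query. We may treat $v$ and the $M_j$ as internal randomness, so Lemma 2 applies to $z_1,\dots,z_T$.

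Let $P_1,P_2:\mathbb R^{2N}\to\mathbb R^N$ extract the first and last $N$ coordinates. The range of $A$ is a uniformly random subspace of dimension $o(N)$. Represent it as the range of a Gaussian matrix and apply (G1). With probability $1-o(1)$, we get $\|P_1a\|\ge\|a\|/2$ for all $a$ in this range.

Set $K=P_2Z(\kappa P_1AZ)^+$. Then $Kw_t=P_2z_t=q_t$ for all $t$, and
$$\|K\|_F^2\le4\kappa^{-2}\operatorname{tr}\big[(Z^\top A^2Z)^{-1}\big]=O(NT^3\log^{11}T)=o(N^2).$$
Thus the event $\mathcal E$ of Lemma 1 has probability $1-o(1)$.

**Isotropic algorithms.** Let $A$ be one third of the projection onto the first three coordinates, and let $T\le cm$. The equations defining $\mathcal E$ are unchanged if $p_t,q_t,w_t$ are divided by $\rho_t$. After this division, $p_t$ and $q_t$ are fresh standard Gaussian vectors.

Condition on the instance, the past, $y_t$ and $q_t$. Then $3w_t/\kappa$ is a shifted standard Gaussian in three dimensions. By (G5) and $\mathbb E[1/\chi_3^2]=1$, we have $\mathbb E\|w_t\|^{-2}\le9/\kappa^2$.

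Let $Q$ have columns $q_t$, and let $D$ have rows $\|q_t\|^2w_t^\top/\|w_t\|^2$. The matrix $K=(Q^+)^\top D$ satisfies $q_t^\top Kw_t=\|q_t\|^2$. For small $c$, (G1) gives $\|Q^+\|^2\le4/N$ and $\|q_t\|^2\le2N$ for all $t$, with probability $1-o(1)$. In that case
$$\|K\|_F^2\le16N\sum_t\|w_t\|^{-2}.$$
By Markov's inequality, $\Pr(\mathcal E)\ge0.95-o(1)$ when $c$ is small enough.

**Conclusion.** In both cases, Lemma 1 and (3) show that the instance is regular and the algorithm succeeds with probability at most $0.05+o(1)$. The instance is regular with probability $1-o(1)$. For large $m$, some regular instance therefore has success probability at most $\frac1{10}$. ∎

## C Proof of Theorem 2

First suppose that the probes are exact. Form $O(\log(2/\epsilon))$ groups of $O(\epsilon^{-2})$ samples, and replace each sample by the random vector of Lemma 4. By Chebyshev's inequality, each group mean is within $\epsilon/16$ of $P_x\nabla S(x)$ with probability at least $0.9$.

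Now consider the finite differences. Apart from the choice of $U$, a sample is obtained by a fixed number of linear and bilinear operations. The proof of Lemma 4 allows an error in the computation of $U$. After discarding an event of arbitrarily small probability, all Gaussian vectors used are bounded. A small enough difference radius, depending only on $d,B,\beta,\epsilon$, then changes each sample by at most $\epsilon/50$. Each group mean is thus within $\epsilon/12$ of the target with probability at least $0.8$.

Let $\hat g$ be a group mean that lies within $\epsilon/6$ of more than half of the group means. By Hoeffding's inequality, such a mean exists and satisfies
$$\|\hat g-P_x\nabla S(x)\|\le\epsilon/4,\tag{4}$$
except with probability an arbitrarily small constant times $\epsilon^2$.

Suppose (4) holds at every iteration. If the algorithm stops, its output is $\epsilon$-flat. Otherwise, let $h=-c_0\epsilon\,\hat g/\|\hat g\|$. This vector is tangent, so $\langle\nabla S(x),h\rangle\le-c_0\epsilon^2/2$. By Assumption 1(b), the next iterate $x^+$ is within $\beta\|h\|^2$ of $x+h$. By Assumption 1(a), the first two derivatives of $S$ are $O(1)$ near $x$. For small $c_0$, we obtain
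$$S(x^+)\le S(x)-\tfrac12c_0\epsilon^2+O(c_0^2\epsilon^2)\le S(x)-\tfrac14c_0\epsilon^2 .$$
The iterates therefore stay in $\mathcal X_0$. Since $0\le S\le\beta^2$ there, the algorithm stops within $O(\epsilon^{-2})$ iterations.

It uses $O(\epsilon^{-4}\log(2/\epsilon))$ samples in total. Since $b\ge C_0\epsilon^{-2/3}$, a large $C_0$ makes the union of the exceptional events of Lemma 4 have probability at most $0.01$. A union bound gives success probability at least $\frac9{10}$, with $O(m^{1/3}\epsilon^{-14/3}\log(2/\epsilon))$ queries. ∎

## D Proof of Theorem 3

Fix $x$ and $i$, and write $a=\nabla r_i(x)$ and $R=\nabla^2r_i(x)$. Let $u$ be a unit vector parallel to $a$, chosen arbitrarily if $a=0$. We obtain $u$ by normalizing $\nabla f_i(x)$. If that vector vanishes, we normalize the probe $\nabla^2f_i(x)g$ for a standard Gaussian $g$.

Direct differentiation gives
$$\nabla^3f_i(x)[u,u]=2Ra+(u^\top Ru)a+r_i(x)\nabla^3r_i(x)[u,u].$$
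The first two terms together have component $3(u^\top Ru)a$ along $u$. Hence
$$v_i(x):=\big(I-\tfrac13uu^\top\big)\nabla^3f_i(x)[u,u]=2Ra+O(|r_i(x)|).$$
Note that $2Ra$ is the gradient of $\|\nabla r_i\|^2$.

An error of size $\delta$ in the probe used to find $u$ matters only when $r_i(x)=0$ and $a\ne0$. It then changes $v_i$ by
$$O\big(\min\{\|a\|,\ \delta/|\langle a,g\rangle|\}\big)=O\big(\sqrt{\delta/|\xi|}\big),$$
where $\xi=\langle a,g\rangle/\|a\|$ is standard normal. A constant number of gradients therefore gives a bounded approximation of $v_i$ with expected error at most $\epsilon$.

Let $\lambda=\epsilon^{-2}$ and $F=S+\lambda f$. This function is nonnegative and $O(\lambda)$-smooth, and $F(x_0)=O(1)$. Run
$$x_{t+1}=x_t-\eta d_t,\qquad d_t=v_{i_t}(x_t)+\lambda\nabla f_{i_t}(x_t),$$
with $i_t$ uniform. Given $x_t$, the inequality $f\le F/\lambda$ yields
$$\|\mathbb Ed_t-\nabla F(x_t)\|^2=O\big((1+F(x_t))/\lambda\big),\qquad\mathbb E\|d_t\|^2=O\big(\lambda(1+F(x_t))\big).$$
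By smoothness,
$$\mathbb EF(x_{t+1})\le F(x_t)-\tfrac\eta2\|\nabla F(x_t)\|^2+O(\eta/\lambda+\eta^2\lambda^2)\,(1+F(x_t)).$$

Take $\eta=\lambda^{-3}$ and $T=\lceil\lambda^4\rceil$. The last coefficient is $O(1/T)$, so $\mathbb EF(x_t)=O(1)$ for all $t\le T$. In particular, $\mathbb Ef(x_t)=O(1/\lambda)$. Summing the inequality gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2=O\big(1/(\eta T)\big)=O(1/\lambda).$$
Let $\hat x$ be uniform among $x_0,\dots,x_{T-1}$. ∎

## E Proof of Auxiliary Lemmas

### E.1 Proof of Lemma 1

Condition on $A$ and on the algorithm's randomness. Let $\Xi$ be the standard Gaussian $N\times(N^2+1)$ matrix whose $j$-th row is $(M_j,\sqrt Nv_j)$. If $e$ is the last coordinate vector, then $v=\Xi e/\sqrt N$.

At query $t$, we first reveal $y_t^\top\Xi$. This determines $M[y_t]$ and $\phi(y_t)$, and therefore also $w_t$, $f$, $\nabla_pf$ and $\nabla_qf$. We then reveal $\Xi\varphi_t$, where
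$$\varphi_t=\big(w_tq_t^\top,\ -\|q_t\|^2/N\big).$$
By (2), this determines $\nabla_yf$. The revealed values thus determine both $\hat y$ and $\mathcal E$.

Let $Y=\operatorname{span}\{y_t\}$ and $V=\operatorname{span}\{\varphi_t\}$. By (G4), the part $P_{Y^\perp}\Xi P_{V^\perp}$ is still standard Gaussian, and the rest of $\Xi$ is known. So $v$ is conditionally Gaussian with covariance
$$N^{-1}\|P_{V^\perp}e\|^2\,P_{Y^\perp}.$$

On $\mathcal E$, the vector $\xi=(K^\top/N,1)$ is orthogonal to every $\varphi_t$ and satisfies $\|\xi\|^2\le2$. It follows that $\|P_{V^\perp}e\|^2\ge\langle\xi,e\rangle^2/\|\xi\|^2\ge\frac12$. By (G5), the conditional probability that $\|\hat y-v\|\le\frac13$ is at most $\Pr(\chi^2_{N-T}\le2N/9)$. This is $o(1)$ because $N-T\ge N/2$. ∎

### E.2 Proof of Lemma 2

**The matrix.** Let $k=12T^2$, $\Theta=66T^3$ and $\ell=\lceil\log_2\Theta\rceil$. Let $\Lambda$ be the block diagonal matrix of size $2N$ with the following blocks.

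- One block is $W=(X^\top X)^{-1}/T$, where $X$ is standard Gaussian of size $(k+T)\times k$.
- For each power of two $h$ with $1\le h\le T$, put $\lambda_h=h/(2\Theta)$. For each $1\le j\le\ell$ there is a scalar block of dimension $\lceil1/\lambda_h\rceil$ with eigenvalue
$$s_{h,j}=\lambda_h\sin^2\frac{(2j-1)\pi}{4\ell}\ \ge\ \frac{\lambda_h}{4\ell^2}.$$
These are the Chebyshev nodes of $[0,\lambda_h]$. Let $\mathcal S$ be the set of all the nodes, so that $|\mathcal S|=O(\log^2T)$.
- The remaining block is zero.

The rank of $\Lambda$ is $O(T^3\log T)$. Each nonzero scalar block has trace at most $2$, and $\mathbb E\operatorname{tr}W=k/(T(T-1))=O(1)$. Thus $\operatorname{tr}\Lambda\le C\log^2T$ with probability $1-o(1)$, for an absolute constant $C$.

We take $A=O\Lambda O^\top/(C\log^2T)$ with $O$ Haar. Let $\hat Z$ be an orthonormal basis of the span of the vectors $\hat z_t$ from Lemma 5. It suffices to show that
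$$\operatorname{tr}\big[(\hat Z^\top\Lambda^2\hat Z)^{-1}\big]=O(NT^3\log^7T).\tag{5}$$

**Queries are polynomials.** Let $G=[g_1,\dots,g_T]$ be as in Lemma 5, and let $G_0$ consist of its rows in the block $W$. For a polynomial $\pi(s)=\sum_js^jc_j$ with coefficients $c_j\in\mathbb R^T$, put
$$z(\pi)=\sum_j\Lambda^jGc_j,\qquad u(\pi)=\sum_jW^jG_0c_j .$$
By Lemma 5(a), $\hat z_t=z(\pi_t)$ for some $\pi_t\in\mathbb R^T+\operatorname{span}\{s\pi_1,\dots,s\pi_{t-1}\}$. Define
$$\mathcal Q=\operatorname{span}\{\pi_1,\dots,\pi_T\},\qquad\mathcal P=\mathbb R^T+s\mathcal Q\ \supseteq\ \mathcal Q.$$
Let $E\pi=\pi(0)$ and $D\pi=(\pi-\pi(0))/s$. The operator $D$ is nilpotent and maps $\mathcal P$ into $\mathcal Q$. Moreover,
$$\pi(s)=E(I-sD)^{-1}\pi,\qquad u(\pi)=G_0E\pi+Wu(D\pi).\tag{6}$$

**The good event.** By Lemma 5(b), the vectors $u(\pi_t)$ are adaptive queries to $W$. Replace any linearly dependent query by an independent one, and let $Q$ be an orthonormal basis of the resulting span. This span contains $u(\mathcal Q)$. By Lemma 3 and (G1), the following hold with probability $1-o(1)$.

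1. $\operatorname{tr}[(Q^\top WQ)^{-1}]\le3T^3$, because this trace is distributed as $T\chi^2_{2T^2}$.
2. $\|X^\top X\|\le5k$, and $\|X^\top Xg\|\ge k\|g\|/2$ for every $g$ in the range of $G_0$. The second bound follows from $\|Xg\|^2\ge k\|g\|^2/2$, since this range has dimension $T$ and is independent of $X$.
3. For each block of $\Lambda$, of dimension $a$, the corresponding rows of $G$ form a matrix with all singular values in $[\sqrt a/2,\,2\sqrt a]$. Here we use that every block has dimension $\Omega(T^2)$.

The rest of the proof is deterministic on this event.

**The operator $D$ has small nuclear norm.** Let $\pi\in\mathcal P$, and write $u=u(\pi)$, $g=G_0E\pi$ and $q=u(D\pi)$. Then $Wq=u-g$, and $q$ lies in the range of $Q$. Hence
$$q=Q(Q^\top WQ)^{-1}Q^\top(u-g).\tag{7}$$
By property 1, $\|q\|\le3T^3(\|u\|+\|g\|)$. We also have $X^\top Xg=X^\top Xu-q/T$. Property 2 and $k=12T^2$ then give
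$$6\|g\|\le60\|u\|+3(\|u\|+\|g\|).$$
Thus $\|g\|\le21\|u\|$ and $\|u-g\|\le22\|u\|$.

Put $|\pi|=\|u(\pi)\|$. If $|\pi|=0$, these bounds give $E\pi=0$ and $|D\pi|=0$, so $\pi=0$ by induction on the degree. Therefore $|\cdot|$ is a Euclidean norm on $\mathcal P$. In this norm, property 3 and (7) imply, for large $T$,
$$\|E\|\le1,\qquad\|D\|_{\mathrm{nuc}}\le22\cdot3T^3=\Theta.\tag{8}$$

**Most polynomials vary slowly on $[0,\lambda_h]$.** Fix a power of two $h\le T$. By (8), truncating the singular value decomposition gives
$$D=D'+D'',\qquad\|D'\|\le\Theta/h=\frac1{2\lambda_h},\qquad\operatorname{rank}D''\le h-1.$$
Let $\mathcal Q_h$ consist of the $\pi\in\mathcal Q$ such that $D''$ annihilates both the polynomial $s\pi$ and each of the polynomials $(I-\sigma D)^{-1}\pi$ with $\sigma\in\mathcal S$. Its codimension in $\mathcal Q$ is at most $(|\mathcal S|+1)(h-1)$.

Let $\pi\in\mathcal Q_h$ and $z=z(\pi)$. Since $\pi=D(s\pi)=D'(s\pi)$, we have
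$$|\pi|\le\frac{\|Wu(\pi)\|}{2\lambda_h}\le\frac{\|\Lambda z\|}{2\lambda_h}.\tag{9}$$
For every $\sigma\in\mathcal S\cup\{0\}$ with $\sigma\le\lambda_h$, the definition of $\mathcal Q_h$ and (6) give
$$\pi(\sigma)=E(I-\sigma D')^{-1}\pi=\sum_{j\ge0}\sigma^jE(D')^j\pi .$$
Let $\tilde\pi$ be the polynomial formed by the first $\ell$ terms of this series. Since $\|\sigma D'\|\le\frac12$, we have $\|\pi(\sigma)-\tilde\pi(\sigma)\|\le2^{1-\ell}|\pi|$ at all such $\sigma$.

Expand $\tilde\pi$ in the Chebyshev basis of $[0,\lambda_h]$. Discrete orthogonality and the Cauchy–Schwarz inequality give
$$\sup_{[0,\lambda_h]}\|\tilde\pi\|^2\le2\sum_{j=1}^\ell\|\tilde\pi(s_{h,j})\|^2 .$$
On the other hand, property 3 applied to the scalar blocks at scale $h$ gives
$$\|\Lambda z\|^2\ge\frac{\lambda_h}{64\ell^4}\sum_{j=1}^\ell\|\pi(s_{h,j})\|^2 .$$
We combine these bounds with (9) and $4^{-\ell}\le\lambda_h$. For every $\sigma\in\mathcal S\cup\{0\}$ with $\sigma\le\lambda_h$, the result is
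$$\|\pi(\sigma)\|^2=O\Big(\frac{\ell^4}{\lambda_h}+\frac{\ell\,4^{-\ell}}{\lambda_h^2}\Big)\|\Lambda z\|^2=O\Big(\frac{\ell^4}{\lambda_h}\Big)\|\Lambda z\|^2.\tag{10}$$

**Summing over scales.** We bound $\|z\|^2$ block by block.

- The scalar blocks with eigenvalue at most $\lambda_h$, including the zero block, contribute $O(N\ell^4/\lambda_h)\|\Lambda z\|^2$. This follows from (10) and property 3.
- The other scalar blocks contribute at most $\lambda_h^{-2}\|\Lambda z\|^2$.
- The block $W$ contributes at most $\lambda_h^{-2}\|\Lambda z\|^2$, by (9).

Since $1/\lambda_h\le2\Theta\le N$, we obtain
$$\|z\|^2\le O(N\ell^4\Theta/h)\,\|\Lambda z\|^2\quad\text{for all }z\in z(\mathcal Q_h).\tag{11}$$
For $h=1$ we have $\mathcal Q_h=\mathcal Q$, so $\Lambda\hat Z$ has full column rank.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $(\hat Z^\top\Lambda^2\hat Z)^{-1}$. There are at most $T$ of them. For the $i$-th one, choose the largest power of two $h\le\lceil i/(|\mathcal S|+1)\rceil$. Then $z(\mathcal Q_h)$ has codimension less than $i$ in the range of $\hat Z$. By (11) and the Courant–Fischer theorem,
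$$\mu_i=O\big(N\ell^4\Theta|\mathcal S|/i\big).$$
Summing over $i\le T$ proves (5). ∎

### E.3 Proof of Lemma 3

Write $\mathrm{IW}(V,\nu)$ for the law of the inverse of a standard Wishart matrix with $\nu$ degrees of freedom on a Euclidean space $V$.

**One query.** Let $\Sigma\sim\mathrm{IW}(\mathbb R^k,\nu)$, and let $q$ be a fixed unit vector. We claim that $1/(q^\top\Sigma q)\sim\chi^2_{\nu-k+1}$. We also claim that, given $\Sigma q$, the compression of $\Sigma$ to $V=(\Sigma q)^\perp$ has law $\mathrm{IW}(V,\nu+1)$.

By rotation invariance, take $q=e_1$. Split $X=[x_1,X_2]$, and set
$$\Omega=X_2^\top X_2,\qquad h=-\Omega^{-1}X_2^\top x_1,\qquad\chi=\|x_1+X_2h\|^2 .$$
Block inversion gives
$$\Sigma=\frac1\chi\begin{pmatrix}1\\h\end{pmatrix}\begin{pmatrix}1\\h\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&\Omega^{-1}\end{pmatrix}.$$
Observing $\Sigma e_1$ is therefore the same as observing $(\chi,h)$.

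The variable $\chi$ is the squared distance from $x_1$ to the range of $X_2$. It has law $\chi^2_{\nu-k+1}$ and is independent of $(\Omega,h)$. Given $\Omega$, we have $h\sim\mathcal N(0,\Omega^{-1})$. By Bayes' rule, the density of $\Omega$ given $(\chi,h)$ is proportional to
$$(\det\Omega)^{(\nu+1-k)/2}\exp\big(-\tfrac12\operatorname{tr}(\Gamma\Omega)\big),\qquad\Gamma=I+hh^\top .$$
So $\Gamma^{1/2}\Omega\Gamma^{1/2}$ is conditionally standard Wishart with $\nu+1$ degrees of freedom.

The vectors of $V$ have the form $a=(-h^\top b,\,b)$. They satisfy $\|a\|^2=b^\top\Gamma b$ and $a^\top\Sigma a=b^\top\Omega^{-1}b$. In the orthonormal coordinates $\Gamma^{1/2}b$, the compression of $\Sigma$ is thus $(\Gamma^{1/2}\Omega\Gamma^{1/2})^{-1}$. This proves the claim.

**Many queries.** Condition on the algorithm's randomness, and let $V_t=\{\Sigma q_1,\dots,\Sigma q_t\}^\perp$. We show by induction that, given the first $t$ answers, the compression of $\Sigma$ to $V_t$ has law $\mathrm{IW}(V_t,\nu+t)$.

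Since $\Sigma$ is positive definite, $\mathbb R^k=\operatorname{span}\{q_1,\dots,q_t\}\oplus V_t$. By subtracting a combination of earlier queries and rescaling, we may assume that $q_{t+1}$ is a unit vector in $V_t$. This changes neither the span nor the information received.

The answer $\Sigma q_{t+1}$ is orthogonal to $q_1,\dots,q_t$, so it is determined by its projection onto $V_t$. That projection is the product of the compression with $q_{t+1}$. The one-query claim now completes the induction. It also shows that the variables $1/(q_{t+1}^\top\Sigma q_{t+1})$ are independent, with laws $\chi^2_{\nu-k+2t+1}$.

The unit vectors $q_t$ are $\Sigma$-orthogonal. Hence
$$Q(Q^\top\Sigma Q)^{-1}Q^\top=\sum_{t=1}^T\frac{q_tq_t^\top}{q_t^\top\Sigma q_t}.$$
Take traces, and note that $\sum_{t=0}^{T-1}(\nu-k+2t+1)=T(\nu-k+T)$. ∎

### E.4 Proof of Lemma 4

**Cost.** The number of probes is $O(b+\sum_{j<J}2^{J-j}3^j)=O(b+3^J)$. By the choice of $J$ and $b$,
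$$3^J=O(1+\sqrt{\tau m}/\epsilon)=O\big((m/\epsilon^2)^{1/3}\big).$$

**Deflation.** Fix the batch $I$. The matrix $H$ is positive semidefinite, with trace at most $\beta^2$ and rank at most $m$. Write $H=H_1+H_2$, where $H_1$ keeps the top $\min\{b,d\}$ eigenvalues, with eigenvector matrix $V_1$. Then $\|H_2\|\le\beta^2/b$ and $\|H_2\|_F\le\beta^2/\sqrt b$.

Put $G_1=V_1^\top G$. By (G1) and (G2), except with probability $3e^{-b/8}$,
$$\|G_1^+\|\le2/\sqrt b,\qquad\|H_2G\|\le3.5\beta^2/\sqrt b .$$
Since $H_1=(HG-H_2G)G_1^+V_1^\top$, it follows that
$$\|H'\|\le\|P_{U^\perp}H\|\le\|H_2\|+\big(\|H_2G\|+\|P_{U^\perp}HG\|\big)\|G_1^+\|\le\tau .$$
This remains true if $HG$ is computed with an error of norm up to $\beta^2/(2\sqrt b)$.

Write $a_i=\nabla r_i(x)$, $R_i=\nabla^2r_i(x)$ and $\bar g_I=\frac2BP_x\sum_{i\in I}R_ia_i$. Then $\|\bar g_I\|\le2\beta^2$ and $\mathbb E_I\bar g_I=P_x\nabla S(x)$. On the exceptional event, replace the sample by $\bar g_I$. It remains to bound the bias relative to $\bar g_I$, and the variance, given $I$ and a successful $U$.

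**The filters.** Let $s=\tau\sin^2\theta$ with $\theta\in[0,\pi/2]$. The value $F_j(s)$ is the average of $\cos(2i\theta)$ over the integers $|i|\le(3^j-1)/2$. Together with the defining formula, this gives
$$|F_j(s)|\le\min\{1,\sqrt{\tau_j/s}\},\qquad1-F_j(s)=O(s/\tau_j).$$
As polynomials in $(F_j,F_{j+1})$, both $\alpha_j$ and $\gamma_j$ vanish at $(0,0)$ and at $(1,1)$. Therefore
$$\alpha_j(s)^2,\ \gamma_j(s)^2=O\big(\min\{\tau_j/s,\ s/\tau_j\}\big).\tag{12}$$
Let $\psi_j=3F_j^2-2F_j^3$. Then $\psi_0=1$ and $\alpha_j\gamma_j=\psi_j-\psi_{j+1}$. Hence $\sum_{j<J}\alpha_j\gamma_j=1-\psi_J$. We also have $s\,\psi_J(s)^2=O(\tau_J)$.

**Bias.** We extend functions of $H'$ by zero on $U$. Since $r_i(x)=0$ and $P_xa_i=0$, for all vectors $g,g'$ we have
$$P_x\mathcal T[g,g']=\frac1BP_x\sum_{i\in I}\big(\langle a_i,g\rangle R_ig'+\langle a_i,g'\rangle R_ig\big).\tag{13}$$
The conditional mean of the sample is thus $\frac2BP_x\sum_{i\in I}R_i\big(a_i-\psi_J(H')a_i\big)$. By the Cauchy–Schwarz inequality, its distance from $\bar g_I$ is at most
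$$2\beta\sqrt{\operatorname{tr}\big(H'\psi_J(H')^2\big)}=O(\sqrt{m\tau_J}).$$
This is at most $\epsilon/50$ for small $c_0$.

**Variance.** Write $\alpha=\alpha_j(H')$ and $\gamma=\gamma_j(H')$. The variance of a vector-valued quadratic form in a standard Gaussian is at most twice the squared Frobenius norm of its coefficient tensor. For the first term of (13), evaluated at $(\alpha g,\gamma g)$, this squared norm is at most
$$\Big\|\frac1B\sum_{i\in I}(\alpha a_i)\otimes(R_i\gamma)\Big\|_F^2\le\|\alpha H\alpha\|\cdot\frac1B\sum_{i\in I}\|R_i\gamma\|_F^2\le\beta^2\,\|\alpha H'\alpha\|\,\|\gamma\|_F^2 .$$
By (12), $\|\alpha H'\alpha\|=O(\tau_j)$ and $\|\gamma\|_F^2=O(\operatorname{tr}H'/\tau_j)=O(1/\tau_j)$. The product is $O(1)$, and the same argument applies to the second term of (13).

So $P_xv_j$ has variance $O(2^{j-J})$. The vectors $v_j$ are conditionally independent, and their variances sum to $O(1)$. ∎

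### E.5 Proof of Lemma 5

We sample $O$ only as it is needed. Each query uses $O$ twice, once to compute $\hat z_t=O^\top z_t$ and once to compute $O(\Lambda\hat z_t)$. At any moment, $O$ is known as an isometry from a subspace $\hat V$ onto a subspace $V$. Given $\Lambda$ and the history, its restriction from $\hat V^\perp$ to $V^\perp$ is a Haar isometry.

To compute $O^\top z_t$, use the known isometry on $P_Vz_t$. Send the remaining component to
$$\|P_{V^\perp}z_t\|\cdot\frac{P_{\hat V^\perp}g_t}{\|P_{\hat V^\perp}g_t\|}.$$
Compute $O(\Lambda\hat z_t)$ in the same way, with another fresh Gaussian vector. These rules produce the correct conditional laws.

They access $\Lambda$ only through the products $\Lambda\hat z_t$, which gives (b). Just before query $t$, the space $\hat V$ is spanned by the vectors $\hat z_{t'}$ and $\Lambda\hat z_{t'}$ with $t'<t$. Part (a) follows by induction. ∎
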